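# General to Bounded-Degree Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In correlation clustering we partition the vertices of an unweighted graph, paying one for every edge that is cut and one for every non-edge kept inside a part. Cao et al. [ICALP'26] showed that a static algorithm becomes fully dynamic once it is reimplemented on a compressed graph, their cluster representation. They carried this out separately for three algorithms. We ask whether a graph can instead be compressed into ordinary instances, on which every algorithm runs unchanged.

We show that it can, and that the instances may be taken to have constant maximum degree. The reduction loses a factor $1+\varepsilon$ in expectation. It takes $O(n)$ expected time, however many edges there are, and it produces $O(k)$ vertices, where $k$ is the number of clusters in an optimal solution.

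This gives a $(1.3865+\varepsilon)$-approximation in optimal $O(n)$ time, where the previous best sublinear algorithm had ratio $1.485$ and time $\tilde O(n)$. Every ratio achievable in polynomial time, including the recent one below $4/3$, becomes achievable with $O(n)$ queries, up to $\varepsilon$. Finally, up to $\varepsilon$, a ratio can be maintained with constant update time against an adaptive adversary if and only if it can be computed in linear time on bounded-degree graphs.

## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and $m$ edges. A clustering is a partition $\mathcal C$ of $V$. Its *violation* $D$ consists of the edges between clusters and the non-edges inside clusters, and its cost is $|D|$. Correlation clustering [5] asks for a clustering of minimum cost. We denote this minimum by $\mathrm{opt}(G)$.

Cao et al. [10] view the pair $(\mathcal C,D)$ as a lossless compression of $G$, called the *cluster representation*. An algorithm that runs on it in $O(|D|)$ time gives a dynamic algorithm with constant update time. However, the compressed object is not an ordinary input, and most of [10] is spent rebuilding known algorithms to work on it. Much of that work concerns large clusters. If all degrees are bounded, then the graph has only $O(|D|)$ edges outside its clique components, and an ordinary linear-time algorithm already suffices.

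This suggests the following question. *If we accept a loss of $1+\varepsilon$, can every graph be compressed into ordinary graphs of bounded degree, with a constant number of vertices per cluster?* We answer it affirmatively.

### 1.1 Prior work

**Polynomial time.** The Pivot algorithm [1] has ratio $3$. A sequence of improvements led to the cluster LP and the ratio $1.485$ [12]. In recent preprints, García-Soriano and Schohn [18] round this LP within $1.3865$. Azizeddin and Kipouridis [4] round it within $4/3$ and reach $4/3-10^{-63}$ with a semidefinite program.

**Linear and sublinear time.** Assadi and Wang [3] obtained a constant ratio in $O(n\log^2 n)$ time. The ratios $1.847$ [16] and $1.485$ [11] followed in $\tilde O(n)$ time, and [10] obtained both in $O(m)$ time and in $O(|D|)$ time. Each of these results speeds up one particular algorithm. To our knowledge, $O(n)$ time was not known for any constant ratio.

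**Black-box transformations.** The result closest to ours in spirit is by Assadi, Khanna and Putterman [2]. They transfer any polynomial-time algorithm to the sketching and streaming models. Their transformation reads every edge, takes polynomial time, and produces a graph about as dense as the input.

**Smaller instances.** Graphs of arboricity $\lambda$ reduce to graphs of degree $O(\lambda/\varepsilon)$ [9]. There are exact kernels with $O(\mathrm{opt}(G))$ vertices [13], but their degrees are unbounded. Vertex sampling is known to preserve the value of constraint satisfaction problems over a fixed alphabet, both on dense instances [19, 21] and on instances of large degree [6]. For correlation clustering, sampling has been used to maximize agreements [7] and to get additive error $\varepsilon n^2$ [8]. Neither guarantee is relative to $\mathrm{opt}(G)$.

### 1.2 Our results and techniques

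We access $G$ through its adjacency lists. In constant time we can get the degree of a vertex or a uniformly random neighbor, and we can list a neighborhood in time proportional to its size. In this subsection, $O(\cdot)$ hides factors depending on $\varepsilon$. An algorithm is *$c$-approximate* if its expected cost is at most $c$ times the optimum. Let $k\le n$ be the smallest number of clusters in an optimal clustering of $G$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are a number $\Delta=2^{\mathrm{poly}(1/\varepsilon)}$ and a randomized reduction with the following properties.*

1. *Given $G$, it produces unweighted graphs $H_1,\dots,H_s$ of maximum degree at most $\Delta$, with $O(k)$ vertices in total.*
2. *If the graphs $H_j$ are clustered by any $c$-approximate algorithm, it turns these clusterings into a clustering of $G$ with expected cost at most $(1+\varepsilon)c\cdot\mathrm{opt}(G)$.*
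3. *Both steps take $O(n)$ expected time.*

In particular, the best ratio achievable in randomized polynomial time is the limit, as $\Delta\to\infty$, of the best ratios for maximum degree $\Delta$. The constants in the theorem are large, and we have not tried to optimize them.

**Optimal sublinear algorithms.** On bounded-degree graphs the cluster LP needs only $O(n)$ variables and is easy to solve. Together with the rounding of [18], this gives the next theorem.

**Theorem 2.** *There is a $(1.3865+\varepsilon)$-approximate algorithm with expected running time $O(n)$.*

With the published rounding of [12] in place of [18], the ratio is $1.485+\varepsilon$. Slower algorithms can be used in Theorem 1 without reading any more of the graph.

**Corollary 3.** *With $O(n)$ expected queries, one can compute*

- *(a) a $(4/3-10^{-64})$-approximation in expected time $O(n)+k^{O(1)}$;*
- *(b) a $(1+\varepsilon)$-approximation in expected time $O(n)+2^{O(k)}$.*

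For comparison, the scheme of [20] solves the more general problem with a prescribed bound $k$ on the number of clusters, and takes $n^2 2^{\mathrm{poly}(k/\varepsilon)}$ time.

The number of queries is optimal. Both the empty graph and a graph with one edge have optimum zero, so an algorithm with finite ratio must always tell them apart. On the empty graph it must therefore inspect at least $n-1$ vertices.

**Static and dynamic clustering are equivalent.** Theorem 1 makes the framework of [10] a black box.

**Theorem 4.** *Let $c\ge1$, and let $t(n)\ge1$ be nondecreasing with $t(2n)=O(t(n))$. The following statements, each quantified over all $\varepsilon>0$, are equivalent.*

- *(a) For every constant $\Delta$, graphs of maximum degree $\Delta$ have a $(c+\varepsilon)$-approximate algorithm with expected time $O(n\,t(n))$.*
- *(b) All graphs have a $(c+\varepsilon)$-approximate algorithm with expected time $O(n\,t(n))$.*
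- *(c) Any cluster representation $(\mathcal C,D)$ can be turned, in $O(|D|\,t(n))$ time, into one of cost at most $(c+\varepsilon)\,\mathrm{opt}(G)$ with probability at least $1/2$.*
- *(d) There is a fully dynamic algorithm, starting from the empty graph, with $O(n)$ initialization time and $O(t(n))$ worst-case time per edge update. Against an adaptive adversary, its cost at any update fixed in advance is at most $(c+\varepsilon)\,\mathrm{opt}(G)$ with probability at least $1/2$.*

**From multiplicative to additive error.** The proof of Theorem 1 starts with a variant of Pivot that has a constant ratio and takes $O(n)$ time. We then set aside the clusters that are almost perfect cliques, as in preclustering [3, 10, 15]. The remaining vertices have total degree $O(\mathrm{opt}(G))$ in expectation. We can therefore afford an error that is a small fraction of each degree.

**Sampling and lifting.** We cannot shrink the remaining graph by merging near-twins. In a square grid whose rows and columns are cliques, no two vertices have nearly the same neighborhood. Instead, among the vertices of degree about $d$, we keep each with probability $\Theta(1/d)$.

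The main task is to lift an arbitrary clustering of this sample to the whole graph. We replace the sample by the real vertices one batch at a time, and let each vertex choose its cluster greedily. This scheme goes back to Goldreich, Goldwasser and Ron [19]; see also [6, 21]. The difficulty here is that the number of clusters is unbounded, while a typical vertex has only a constant number of sampled neighbors. We handle it by hashing the clusters to a constant number of colors, in the analysis only.

## 2 Reduction Framework

Let $N(v)$ consist of $v$ and its neighbors in $G$. We put $d(v)=|N(v)|$, which is one more than the degree. For a function $f$ on vertices, let $f(X)=\sum_{v\in X}f(v)$. Let $E(X)$ be the set of edges inside $X$, and let $x_+=\max\{x,0\}$. In Sections 2–5, hidden constants are absolute.

A *penalized instance* $(U,g)$ consists of a set $U\subseteq V$ and penalties $g(v)\ge0$. For a clustering $\mathcal F$ of $U$, we define $\mathrm{cost}_g(\mathcal F)$ as its cost in $G[U]$ plus the penalties of all vertices that are not singletons in $\mathcal F$. The minimum is $\mathrm{opt}(U,g)$.

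**Lemma 5.** *In an optimal clustering of a penalized instance, each vertex $v$ has at least as many neighbors as non-neighbors in its cluster. Hence this cluster has size at most $2d(v)$, and $\sum_{v\in V}1/d(v)\le 2k$.*

*Proof.* Making $v$ a singleton adds no penalty, which gives the first two claims. For the last, take $U=V$ and $g=0$. Each optimal cluster contributes at most $2$ to the sum. ∎

We use the following estimate twice.

**Lemma 6.** *Let $(X_\ell)$ be disjoint vertex sets, given by an array of labels, and let $a_\ell=|N(v)\cap X_\ell|$. For any integer $r\ge1$, in $O(r)$ time we can compute integers $0\le\hat a_\ell\le d(v)$, at most $r$ of them nonzero, such that*
$$\mathbb E[\hat a_\ell]\le a_\ell\qquad\text{and}\qquad \mathbb E\big[\max_\ell|\hat a_\ell-a_\ell|\big]\le 2d(v)/\sqrt r .$$

*Proof.* If $d(v)\le r$, we count exactly. Otherwise we draw $r$ random elements of $N(v)$, multiply the fraction lying in $X_\ell$ by $d(v)$, and round down. Before rounding, the estimates are unbiased and their variances sum to at most $d(v)^2/r$. The largest error therefore has expectation at most $d(v)/\sqrt r$. Rounding adds at most $1<d(v)/r$. ∎

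The reduction has four steps. We prove the third here and the others in Sections 3–5.

**Lemma 7 (Initial clustering).** *In $O(n)$ expected time we can compute a clustering of expected cost $O(\mathrm{opt}(G))$.*

**Lemma 8 (Preclustering).** *Let $1/\delta\ge30$ be an integer. Suppose we are given a clustering $\mathcal C$, but not its violation $D$. In $O(\delta^{-12}n)$ time we can compute a penalized instance $(F,g)$, with integer penalties $g(v)\le2d(v)$, such that for some random variable $B\ge0$:*

1. *$\mathbb E[d(F)]\le10\delta^{-5}|D|$;*
2. *any clustering $\mathcal F$ of $F$ can be turned in $O(n)$ time into a clustering of $G$ of cost at most $B+\mathrm{cost}_g(\mathcal F)$;*
3. *$\mathbb E[B+\mathrm{opt}(F,g)]\le\mathrm{opt}(G)+O(\delta)|D|$.*

**Lemma 9 (Splitting).** *Let $1/\gamma\ge2$ be an integer. In $O(n)$ time we can partition $F$ into sets $F_j$, within each of which $d(v)$ varies by a factor of at most $\gamma^{-1/\gamma}$. If $X$ is the number of edges between different sets, then*
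$$\mathbb E\Big[X+\sum_j\mathrm{opt}(F_j,g)\Big]\le\mathrm{opt}(F,g)+3\gamma\, d(F).$$

*Proof.* We use a standard random shift. The level of $v$ is $\lfloor\log_{1/\gamma}d(v)\rfloor$. We group the levels into blocks of $1/\gamma$ consecutive values, with a uniformly random offset. Each nonempty block gives one set $F_j$.

Intersect the clusters of an optimal clustering of $(F,g)$ with the sets $F_j$. The result costs at least $X+\sum_j\mathrm{opt}(F_j,g)$. No penalty is added, so the cost grows by at most the number of newly separated pairs.

Consider an optimal cluster $C$. A vertex $v\in C$ with $d(v)>|C|/(2\gamma)$ lies in at most $2\gamma d(v)$ pairs of $C$. By Lemma 5, the other vertices of $C$ satisfy $|C|/2\le d(v)\le|C|/(2\gamma)$, so their levels differ by at most one. Each pair of them is separated with probability at most $\gamma$, and there are at most $|C|^2/2\le d(C)$ such pairs. Summing over $C$ proves the bound. ∎

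**Lemma 10 (Sampling and lifting).** *Let $L\ge2$ be an integer and $\kappa=L^{20}$. Let $(U,g)$ be a penalized instance with $d(v)\le d$ and integer penalties $g(v)\le2d$ for all $v\in U$. We can construct a graph $H$ of maximum degree at most $4\kappa$, with at most $3\kappa^2|U|/d$ vertices in expectation. From the output of a $c$-approximate algorithm on $H$, we can compute a clustering $\mathcal F$ of $U$ with*
$$\mathbb E[\mathrm{cost}_g(\mathcal F)]\le c\cdot\mathrm{opt}(U,g)+30|U|d/L .$$
*Both steps take $\mathrm{poly}(L)\,|U|$ expected time.*

*Proof of Theorem 1.* Let $\delta$ be a sufficiently small multiple of $\varepsilon$, with $1/\delta$ an integer. Put $\gamma=\delta^6$ and $L=\gamma^{-1-1/\gamma}$. We compute $\mathcal C$ by Lemma 7, then $(F,g)$ by Lemma 8, and then the sets $F_j$ by Lemma 9. Lemma 10, applied to $F_j$ with $d_j=\max_{v\in F_j}d(v)$, gives the graph $H_j$. To go back, we take the union of the lifted clusterings and apply Lemma 8(2). The maximum degree is $2^{\mathrm{poly}(1/\varepsilon)}$, and the expected time is $2^{\mathrm{poly}(1/\varepsilon)}n$.

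We have $\sum_j|F_j|d_j/L\le\gamma\,d(F)$. Since $B,X\ge0$ and $c\ge1$, the expected cost is at most
$$
\begin{aligned}
c\,\mathbb E\Big[B+X+\sum_j\mathrm{opt}(F_j,g)\Big]+30\gamma\,\mathbb E[d(F)]
&\le c\,\mathbb E[B+\mathrm{opt}(F,g)]+33c\gamma\,\mathbb E[d(F)]\\
&\le c\cdot\mathrm{opt}(G)+O(c\delta)\,\mathbb E|D|.
\end{aligned}
$$
By Lemma 7 this is $(1+O(\delta))c\cdot\mathrm{opt}(G)$.

It remains to bound the size. Conditioned on $\mathcal C$, the graphs $H_j$ have at most $h=3\kappa^2\sum_{v\in V}1/d(v)$ vertices in expectation. If they have more than $h/\delta$, we discard them and return $\mathcal C$. By Markov's inequality, this adds at most $\delta\,\mathbb E|D|$ to the expected cost. By Lemma 5, $h/\delta\le6\kappa^2k/\delta$. ∎

*Proof of Corollary 3.* For (a), we use the $(4/3-10^{-63})$-approximate algorithm of [4, Theorem 1.3], which takes expected polynomial time, and we choose $\varepsilon$ small enough. For (b), we solve each $H_j$ exactly by dynamic programming over vertex subsets. ∎

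## 3 Lazy Pivot

In this section we prove Lemma 7. Pivot wastes time when it scans a neighborhood that is mostly clustered already. Other variants save resources by turning some vertices into singletons [14, 17]. We do this on the evidence of one random neighbor, and we let $v$ scan its neighborhood only with probability $1/d(v)$.

Let $R$ be the set of unclustered vertices. For $v\in R$, put
$$P(v)=\{u\in N(v)\cap R:\ d(v)/2\le d(u)\le2d(v)\}.$$

> **Algorithm 1: LazyPivot($G$)**
>
> Start with $R=V$. While $R\ne\emptyset$:
> 1. Pick $v\in R$ uniformly at random.
> 2. With probability $1/d(v)$, make $v$ a *pivot*: output the cluster $P(v)$ and remove it from $R$.
> 3. Otherwise, with probability $1/16$, pick $u\in N(v)$ uniformly at random. If $u\notin P(v)$, output $\{v\}$ and remove $v$ from $R$.

**Running time.** Given the past, an iteration takes $O(1)$ expected time. Let $f=|P(v)|/d(v)$, so that $f\ge1/d(v)$. The expected number of removed vertices is at least $f+(1-f)^2/16\ge1/16$. Hence there are at most $16n$ iterations in expectation.

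**Cost.** Fix an optimal clustering. For an optimal cluster $C$ and $v\in C$, let $d^*(v)=|N(v)\triangle C|$, so that $d^*(V)=2\,\mathrm{opt}(G)$. Let
$$K=\{v\in C: d^*(v)\le|C|/4\}.$$
We call $K$ a *heart* if $|K|\ge|C|/2$. A vertex of a heart $K$ is *safe* if it joins the cluster of the first pivot that belongs to $K$. All other vertices are *unsafe*.

Two safe vertices are clustered together exactly when they are together in the optimum. The cluster of any vertex $u$ has size at most $2d(u)$, so $u$ lies in at most $3d(u)$ violated pairs. The cost is therefore at most
$$\mathrm{opt}(G)+3\sum_{u\text{ unsafe}}d(u).\tag{1}$$

For $v\in C\setminus K$ we have $d(v)\le|C|+d^*(v)\le5d^*(v)$. If $K$ is not a heart, then $d^*(C)\ge|C|^2/8$, and so $d(C)\le9d^*(C)$. Thus the vertices outside hearts contribute $O(\mathrm{opt}(G))$ to (1).

**Claim 11.** *Let $K\subseteq C$ be a heart and $\rho=d^*(C)/|C|$. The expected number of unsafe vertices in $K$ is $O(\rho)$.*

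*Proof.* Every $v\in K$ satisfies $\frac34|C|\le d(v)\le\frac54|C|$. So the degree condition in $P(v)$ holds between any two vertices of $K$. Moreover $|C\setminus K|\le4\rho$, and hence at most $5\rho|C|$ edges leave $K$.

Let $R_t$ be the set $R$ at the start of iteration $t$, and let $X_t=|K\setminus R_t|$. Let $\tau$ be the first iteration that either has a pivot in $K$ or ends with at least half of $K$ removed. Let $Y$ count the vertices of $K$ removed in iterations $1,\dots,\tau$, except those removed by a pivot in $K$. Define
$$T=\sum_{t\le\tau}\frac1{|R_t|},\qquad I=\sum_{t\le\tau}\frac{X_t}{|R_t|}.$$

For $t\le\tau$, at least $|C|/4$ vertices of $K$ lie in $R_t$. So iteration $t$ has a pivot in $K$ with conditional probability at least $1/(5|R_t|)$. This event happens at most once up to time $\tau$, and when it happens we have $X_t=Y$. Hence
$$\mathbb E[T]\le5,\qquad\mathbb E[I]\le5\,\mathbb E[Y].$$

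Next we bound the expected growth of $Y$ in an iteration $t\le\tau$. For $v\in K\cap R_t$ we have $|N(v)\setminus P(v)|\le d^*(v)+4\rho+X_t$. Step 3 therefore contributes at most
$$\frac1{16|R_t|}\cdot\frac4{3|C|}\sum_{v\in K}\big(d^*(v)+4\rho+X_t\big)\le\frac{5\rho+X_t}{12|R_t|}.$$
A pivot $w\notin K$ can take a neighbor in $K$ only if $d(w)\ge\frac38|C|$. Such pivots contribute at most
$$\frac{8}{3|C||R_t|}\cdot5\rho|C|=\frac{40\rho}{3|R_t|}.$$
Summing over $t$ gives
$$\mathbb E[Y]\le14\rho\,\mathbb E[T]+\tfrac1{12}\mathbb E[I]\le70\rho+\tfrac5{12}\mathbb E[Y],$$
and thus $\mathbb E[Y]\le120\rho$.

If iteration $\tau$ has no pivot in $K$, then $|K|\le2Y$. If it has a pivot $v\in K$, then at most $Y+d^*(v)$ vertices of $K$ are unsafe. The expected contribution of the term $d^*(v)$ is at most $\mathbb E[T]\sum_{v\in K}d^*(v)/d(v)\le7\rho$. ∎

By the claim, a heart $K\subseteq C$ contributes $O(\rho|C|)=O(d^*(C))$ to the expectation of (1). Summing over $C$ proves Lemma 7.

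## 4 Preclustering

In this section we prove Lemma 8. The atoms are found by a sampled version of the cleaning procedure of [10, 12]. We then delete them and record, as a penalty, what each remaining vertex could gain by joining one. We need the following fact.

**Lemma 12 ([10, Section 4]).** *Suppose $|N(v)\triangle K|<|K|/6$ for all $v\in K$. Then in every optimal clustering, $K$ is contained in a cluster of size at most $\frac43|K|$.*

Let $C(v)$ be the cluster of $v$ in $\mathcal C$. Put $d_D(v)=|N(v)\triangle C(v)|$ and $o(v)=|N(v)\setminus C(v)|$. Note that $o(v)\le d_D(v)$ and $d_D(V)=2|D|$.

> **Algorithm 2: Precluster($\mathcal C,\delta$)**
> 1. Mark $v$ if $\big|d(v)-|C(v)|\big|>\delta|C(v)|$, or if one of $2/\delta^2$ random elements of $N(v)$ lies outside $C(v)$.
> 2. Let $m_C$ be the number of marked vertices in $C$. If $m_C\le\delta^3|C|$, the unmarked vertices of $C$ form an *atom*. Let $F$ be the set of vertices in no atom.
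> 3. Independently for each $v\in F$, estimate $a(v,K)=|N(v)\cap K|$ for all atoms $K$, using Lemma 6 with $r=\delta^{-12}$.
> 4. Let $g(v)$ be the maximum of $0$ and the values $2\hat a(v,K)-|K|$. If $g(v)>0$, let $K(v)$ be an atom attaining it.

The running time and the bound $g(v)\le2d(v)$ are immediate.

### 4.1 Bounding the errors

Let $v\in C$. If $v$ fails the degree test in Step 1, then $d_D(v)>\delta|C|$. If it passes, then $|C|/2\le d(v)\le2|C|$. In both cases,
$$\Pr[v\text{ marked}]\le\frac{4d_D(v)}{\delta^2|C|},\qquad \Pr[v\text{ unmarked}]\le e^{-o(v)/(\delta^2|C|)}\le\frac{\delta^2|C|}{o(v)}.\tag{2}$$

The first bound gives $\mathbb E\sum_C|C|m_C\le8\delta^{-2}|D|$. A cluster $C$ has at most $m_C/\delta^3$ vertices in $F$, and $d(v)\le|C|+d_D(v)$. So $\mathbb E[d(F)]\le8\delta^{-5}|D|+2|D|$, which proves part 1.

We now define four error terms, each with expectation $O(\delta)|D|$.

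**Estimation error.** Let $\xi(v)=\max_K|\hat a(v,K)-a(v,K)|$ and $\Xi=\xi(F)$. By Lemma 6 and part 1, $\mathbb E[\Xi]\le20\delta|D|$.

**Missed vertices.** Call an atom vertex $v$ *missed* if $o(v)>\delta|C(v)|$. Let $Z$ be the number of pairs of $D$ with a missed endpoint. By (2), each vertex is missed with probability at most $\delta$. So $\mathbb E[Z]\le2\delta|D|$.

**Edges leaving atoms.** For an atom $K\subseteq C$, let $q_K=m_C+o(K)/|K|$. At most $|K|q_K$ edges leave $K$. Let $Q=\sum_Kq_K^2$. By Cauchy–Schwarz,
$$q_K^2\le2\delta^3|C|m_C+\frac4{|C|}\sum_{v\in C\text{ unmarked}}o(v)^2 .$$
With (2), this gives $\mathbb E[Q]\le16\delta|D|+8\delta^2|D|$.

**Collisions.** Let $\Pi$ be the number of pairs $u,v\in F$ with positive penalties and $K(u)=K(v)$. Given the atoms, Markov's inequality shows that $\Pr[K(v)=K]\le2a(v,K)/|K|$. These probabilities sum over $v$ to at most $2q_K$. The choices are independent, so $\mathbb E[\Pi]\le2\,\mathbb E[Q]$.

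### 4.2 Comparing the costs

Let $\mathcal K_0$ consist of the atoms and the singletons of $F$. Define
$$B_0=\mathrm{cost}(\mathcal K_0)-|E(F)|-g(F),\qquad B=B_0+2\Xi+\Pi.$$
The clustering $\mathcal K_0$ pays for every edge that touches $F$. A positive penalty satisfies $g(v)\le a(v,K(v))+2\xi(v)$, because $a(v,K)\le|K|$. Hence $B\ge0$.

Let $\mathcal F$ be a clustering of $F$, and let $F^1$ be its set of singleton vertices. Choose disjoint sets $J_K\subseteq F^1$, one for each atom. Let $\mathcal K$ be obtained from $\mathcal F$ and the atoms by merging each $J_K$ into $K$. Counting the pairs that become joined, we get
$$\mathrm{cost}(\mathcal K)=B_0+\mathrm{cost}_g(\mathcal F)+\Big[g(F^1)-\sum_K\sum_{v\in J_K}\big(2a(v,K)-|K|\big)\Big]+\theta,\tag{3}$$
where $|\theta|\le\sum_K\binom{|J_K|}2$. The bracket is always at least $-2\Xi$.

For part 2, let $J_K=\{v\in F^1:g(v)>0,\ K(v)=K\}$. Then the bracket is at most $2\Xi$, and $|\theta|\le\Pi$. So $\mathrm{cost}(\mathcal K)\le B+\mathrm{cost}_g(\mathcal F)$.

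For part 3, obtain $G'$ from $G$ by flipping the $Z$ pairs of $D$ with a missed endpoint. Consider an atom $K\subseteq C$. A missed vertex of $K$ has neighborhood exactly $C$ in $G'$. Any other $v\in K$ satisfies
$$d_D(v)=2o(v)+|C|-d(v)\le3\delta|C|,$$
and the flips only remove violations. So in $G'$, the neighborhood of every vertex of $K$ differs from $K$ in at most $4\delta|C|<|K|/6$ vertices.

Let $\mathcal K$ be optimal for $G'$. Its cost in $G$ is at most $\mathrm{opt}(G)+2Z$. By Lemma 12, each atom $K$ lies in a cluster $K\cup J_K$ with $|J_K|\le|K|/3$. In particular, no two atoms share a cluster, so $\mathcal K$ has the form used in (3).

By Lemma 5 applied to $G'$, each vertex of $J_K$ has at least $|K|/3$ neighbors in $K$. At most $|K|q_K$ edges leave $K$ in $G'$, since the flips do not increase any $o(v)$. Thus $|J_K|\le3q_K$. Now (3) gives
$$B+\mathrm{opt}(F,g)\le\mathrm{opt}(G)+2Z+4\Xi+\Pi+\tfrac92Q.$$
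Taking expectations completes the proof of Lemma 8.

## 5 Sampling and Lifting

In this section we prove Lemma 10. Let $p=\min\{1,\kappa/d\}$.

### 5.1 Building the graph

Let $S$ contain each vertex of $U$ independently with probability $p$. Let $S'$ consist of the vertices of $S$ with at most $2\kappa$ neighbors in $S$. We start with $G[S']$. For each $v\in S'$ we add a clique $Q_v$ of $\lfloor pg(v)\rfloor$ new vertices, all adjacent to $v$. This is the graph $H$. Since $pg(v)\le2\kappa$, it has maximum degree at most $4\kappa$ and at most $3\kappa|S|$ vertices.

**Lemma 13.** *We have $\mathrm{opt}(H)\le\mathrm{opt}(S',\lfloor pg\rfloor)$. Conversely, restricting a clustering of $H$ to $S'$ gives a clustering of $(S',\lfloor pg\rfloor)$ of no greater cost.*

*Proof.* Given a clustering of $S'$, put $Q_v$ with $v$ if $v$ is a singleton. Otherwise make $Q_v$ a cluster of its own. This costs exactly the penalties.

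Conversely, suppose that $v$ shares its cluster with some other $u\in S'$. Each $x\in Q_v$ is either separated from its neighbor $v$ or joined with its non-neighbor $u$. The resulting violated pair has $x$ as its only new endpoint. So these pairs are distinct, and they pay for the penalty of $v$. ∎

If $p=1$, then $S'=U$ and Lemma 13 proves Lemma 10. From now on $d>\kappa$ and $p=\kappa/d$.

Restricting an optimal clustering of $U$ shows that $\mathbb E[\mathrm{opt}(S,pg)]\le p^2\,\mathrm{opt}(U,g)$. Also $\mathrm{opt}(H)\le\mathrm{opt}(S,pg)$. Let $\mathcal S$ be the clustering of $S$ obtained by restricting the given clustering of $H$ and making the vertices of $S\setminus S'$ singletons.

The number $X$ of sampled neighbors of a vertex has mean and variance at most $\kappa$. If $X>2\kappa$, then $X\le2(X-\mathbb EX)^2/\kappa$. Hence at most $2p|U|$ edges of $G[S]$ touch $S\setminus S'$ in expectation. Rounding the penalties loses at most $|S|$. Altogether,
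$$p^{-2}\,\mathbb E[\mathrm{cost}_{pg}(\mathcal S)]\le c\cdot\mathrm{opt}(U,g)+3|U|d/\kappa.\tag{4}$$

### 5.2 Lifting a clustering

We describe clusterings by labelings $y$. A vertex with label $0$ is a singleton, and the vertices with a common label $\ell\ge1$ form a cluster. Initially $y$ describes $\mathcal S$, with label $0$ on all its singletons.

Assign each vertex of $U$ independently and uniformly to one of $L$ batches $U_1,\dots,U_L$. In round $i$ we use the weights
$$w(u)=\begin{cases}1&u\in U_1\cup\dots\cup U_{i-1},\\ 1/p&u\in S\cap(U_{i+1}\cup\dots\cup U_L),\\ 0&\text{otherwise.}\end{cases}$$
For $\ell\ge1$, let $w_\ell$ be the total weight with label $\ell$, and let $a_\ell(v)$ be the part of it that lies in $N(v)$. For $v\in U_i$, the *value* of label $\ell\ge1$ is $2a_\ell(v)-w_\ell$, and the value of label $0$ is $g(v)$. The best value is
$$b_y(v)=\max\Big\{g(v),\ \max_{\ell\ge1}\big(2a_\ell(v)-w_\ell\big)\Big\}.$$

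> **Algorithm 3: Lift($\mathcal S$)**
>
> For $i=1,\dots,L$, compute all $w_\ell$, and do the following independently for each $v\in U_i$.
> 1. Estimate the numbers $a_\ell(v)$. The part from later batches is computed exactly. The part from earlier batches is estimated by Lemma 6 with $r=L^2$.
> 2. Give $v$ a label of largest estimated value, preferring $0$ in a tie.
>
> Return the clustering $\mathcal F$ described by the final labels.

Scanning the neighborhoods of $S$ takes $O(\kappa|U|)$ expected time and tells every vertex its sampled neighbors. A label $\ell\ge1$ whose estimate of $a_\ell(v)$ is zero is never chosen and need not be inspected. So the expected time is $\mathrm{poly}(L)|U|$.

Round $i$ replaces $S\cap U_i$, with weight $1/p$, by all of $U_i$, with weight $1$. We want the sampled vertices to have had little advantage over the others. The current labeling depends on $S\cap U_i$ through the algorithm that clustered $H$. We therefore need a bound for all labelings at once.

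**Lemma 14.** *Fix the batches and a round $i$, and let $\zeta_v=\mathbf 1[v\in S]/p-1$. Then*
$$\mathbb E\Big[\sup_y\sum_{v\in U_i}\zeta_v\,b_y(v)\Big]\le15|U|d/L^2 .$$

*Proof.* We first condition on $S\setminus U_i$. This fixes $w$, and the variables $\zeta_v$ for $v\in U_i$ remain independent with mean zero. Put $A(v)=w(N(v))$ and $q=L^4$.

*Reducing to few colors.* A color is a pair $\chi=(x,j)$ with $1\le x\le q$ and $1\le j\le2q$. Its threshold is $t_\chi=jd/q$. For a partial coloring $\phi$ of $U$, define
$$\beta_\phi(v)=\max\Big\{g(v),\ \max_\chi\big(2w(N(v)\cap\phi^{-1}(\chi))-t_\chi\big)\Big\}.$$
Given $y$, we define a random partial coloring. For each label $\ell\ge1$ with $0<w_\ell\le2d$, we draw $x_\ell$ independently and uniformly from $\{1,\dots,q\}$. The vertices with this label get the color $(x_\ell,\lceil qw_\ell/d\rceil)$.

An uncolored label $\ell\ge1$ has value at most $2(A(v)-d)_+$. The threshold of a colored label lies between $w_\ell$ and $w_\ell+d/q$. So
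$$\beta_\phi(v)\ge b_y(v)-d/q-2(A(v)-d)_+.$$

For the other direction, consider nonnegative numbers $a_\ell$ with sum $a$ and maximum $a^*$. They satisfy
$$(a-a^*)^2\le a^2-aa^*\le\sum_{\ell\ne\ell'}a_\ell a_{\ell'}.$$
Applying this to the labels of each color gives
$$\beta_\phi(v)\le b_y(v)+2\Big(\sum_{\ell\ne\ell',\ x_\ell=x_{\ell'}}a_\ell(v)a_{\ell'}(v)\Big)^{1/2}.$$
The sum in parentheses has expectation at most $A(v)^2/q$. Therefore
$$\mathbb E_\phi|b_y(v)-\beta_\phi(v)|\le e(v):=\frac{2A(v)}{\sqrt q}+\frac dq+2(A(v)-d)_+ .$$
Since $e(v)$ does not depend on $y$, we get
$$\sup_y\sum_{v\in U_i}\zeta_vb_y(v)\le\sup_\phi\sum_{v\in U_i}\zeta_v\beta_\phi(v)+\sum_{v\in U_i}|\zeta_v|\,e(v).\tag{5}$$

*Bounding the first term.* Let $\sigma_v$ be independent uniform signs. For a family of functions $f=(f_\phi)$, define
$$\mathrm{Rad}(f)=\mathbb E\sup_\phi\sum_{v\in S\cap U_i}\sigma_vf_\phi(v).$$
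We use two standard inequalities [22, Section 11.3]. By symmetrization, the first term on the right of (5) has expectation at most $\frac2p\mathrm{Rad}(\beta)$. By contraction, $\mathrm{Rad}(|f|)\le\mathrm{Rad}(f)$. Writing $\max\{f,f'\}=\frac12(f+f'+|f-f'|)$, we obtain
$$\mathrm{Rad}(\max\{f,f'\})\le\mathrm{Rad}(f)+\mathrm{Rad}(f').$$

The terms $g(v)$ and $t_\chi$ do not depend on $\phi$ and contribute nothing. Each of the $2q^2$ colors contributes at most
$$2\sum_{u\in U}w(u)\,\mathbb E\Big|\sum_{v\in N(u)\cap S\cap U_i}\sigma_v\Big|\le2w(U)\sqrt{pd}=2w(U)\sqrt\kappa .$$
So the first term has expectation at most $8q^2w(U)d/\sqrt\kappa=8w(U)d/L^2$.

*Removing the conditioning.* We have $\mathbb E[w(U)]\le|U|$. The variable $A(v)$ has mean at most $d$ and variance at most $d/p=d^2/\kappa$. Hence $\mathbb E[e(v)]\le3d/L^2+2d/L^{10}$. Moreover, $\zeta_v$ is independent of $e(v)$, and $\mathbb E|\zeta_v|\le2$. The second term of (5) therefore has expectation at most $7|U|d/L^2$. ∎

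The vertices of one batch choose their labels without seeing each other. We next show that they rarely collide.

**Lemma 15.** *Let $W$ be the number of pairs that lie in the same batch and receive the same nonzero label. Then $\mathbb E[W]\le3|U|d/L$.*

*Proof.* Condition on everything before round $i$, and put $n_i(u)=|N(u)\cap U_i|$. A vertex $v$ takes label $\ell\ge1$ only if its estimate of $a_\ell(v)$ exceeds $w_\ell/2$. This requires $w_\ell>0$, and by Markov's inequality it has probability at most $2a_\ell(v)/w_\ell$. So the expected number $\mu_\ell$ of vertices of $U_i$ that take $\ell$ satisfies
$$\mu_\ell\le\frac2{w_\ell}\sum_{u:\,y(u)=\ell}w(u)\,n_i(u)\le2\max_{u:\,y(u)=\ell}n_i(u).$$
The choices are independent, so round $i$ adds at most $\frac12\sum_\ell\mu_\ell^2$ to $\mathbb E[W]$. We have $\sum_\ell\mu_\ell\le|U_i|$. Separating the labels with $\mu_\ell\le4d/L$ from the others gives
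$$\sum_\ell\mu_\ell^2\le\frac{4d}L|U_i|+4\sum_{u\in U}n_i(u)^2\,\mathbf 1[n_i(u)>2d/L].$$

The variable $X=n_i(u)$ is binomial with mean at most $\lambda=d/L\ge1$. Its fourth central moment is at most $3\lambda^2+\lambda\le4\lambda^2$. If $X>2\lambda$, then $X^2\le4(X-\mathbb EX)^4/\lambda^2$. So each term of the last sum has expectation at most $16$. Summing over the rounds gives $\mathbb E[W]\le2|U|d/L+32L|U|$. The lemma follows because $d>L^{20}$. ∎

*Proof of Lemma 10.* Let $\mathrm{sgn}(u,v)$ be $1$ for an edge and $-1$ for a non-edge. After round $i$, let $\omega$ be $1$ on the first $i$ batches, $1/p$ on the sampled vertices of later batches, and $0$ elsewhere. With the labels held at that time, define
$$\Phi_i=\sum_{\substack{\{u,v\}\text{ in different batches}\\ y(u)=y(v)\ne0}}\omega(u)\omega(v)\,\mathrm{sgn}(u,v)+\sum_{y(v)=0}\omega(v)g(v).$$

Let $M=|E(U)|+g(U)$ and $M_S=|E(S)|+p\,g(S)$. Let $W_S$ be the number of edges of $G[S]$ inside batches. By the definition of the penalized cost,
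$$\mathrm{cost}_g(\mathcal F)\le M-\Phi_L+W,\qquad\mathrm{cost}_{pg}(\mathcal S)\ge M_S-p^2\Phi_0-W_S.\tag{6}$$
Here $\mathbb E[M_S]=p^2M$ and $\mathbb E[W_S]\le p^2|U|d/L$.

A vertex of $U_i$ contributes to $\Phi_{i-1}$ and to $\Phi_i$ its weight times the value of its label. Its old label, if it has one, has value at most $b_y(v)$. Its new label has value at least $b_y(v)-4\xi(v)$, where $\xi(v)$ is its largest error in estimating the numbers $a_\ell(v)$. Thus
$$\Phi_{i-1}-\Phi_i\le\sum_{v\in U_i}\zeta_vb_y(v)+4\sum_{v\in U_i}\xi(v).$$
Lemma 6 gives $\mathbb E[\xi(v)]\le2d/L$. Summing over $i$ and using Lemma 14, we get $\mathbb E[\Phi_0-\Phi_L]\le23|U|d/L$. Together with (6) and Lemma 15,
$$\mathbb E[\mathrm{cost}_g(\mathcal F)]\le p^{-2}\,\mathbb E[\mathrm{cost}_{pg}(\mathcal S)]+27|U|d/L.$$
The lemma now follows from (4). ∎

## 6 Bounded-Degree Cluster LP

In this section we prove Theorem 2. Hidden constants may now depend on $\Delta$ and $\varepsilon$.

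The cluster LP [12] has a variable $z_S\ge0$ for each nonempty $S\subseteq V$, subject to $\sum_{S\ni v}z_S=1$ for all $v$. With $x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S$, it minimizes
$$\mathrm{obj}(z)=\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}(1-x_{uv})=m-\sum_S\mathrm{gain}(S)\,z_S,$$
where $\mathrm{gain}(S)$ is the number of edges inside $S$ minus the number of non-edges inside $S$.

### 6.1 Solving the LP

**Lemma 16.** *On graphs of maximum degree $\Delta$, in $O(n)$ time we can find a feasible $z$ with $\mathrm{obj}(z)\le(1+\varepsilon)\,\mathrm{opt}(G)$. The sets in its support have size $O(1)$, and each vertex lies in $O(1)$ of them. All entries are multiples of $1/\nu$ for an integer $\nu=O(1)$.*

*Proof.* We give weight $1$ to each component that is a clique and remove it. Let $n$ and $m$ refer to the remaining graph. Its optimal clusters are connected, and by Lemma 5 they have size at most $2\Delta+2$. Each of them touches a violated pair, so the optimum is at least $n/(4\Delta+4)$.

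Let $\mathcal T$ be the family of connected sets of size at most $2\Delta+2$. Each vertex lies in $O(1)$ of them. With $\Gamma=(2\Delta+2)^2$, consider the concave function
$$f(z)=\sum_{S\in\mathcal T}\mathrm{gain}(S)z_S-\Gamma\sum_v\Big(\sum_{S\ni v}z_S-1\Big)_+,\qquad z\in[0,1]^{\mathcal T}.$$
Its maximum is at least $m-\mathrm{opt}(G)$. The domain has diameter $O(\sqrt n)$, and at every point we can compute an integer supergradient of norm $O(\sqrt n)$ in $O(n)$ time.

We run $T^2$ steps of projected supergradient ascent from $0$, with step size $1/T$. The average iterate is within $O(n/T)$ of the maximum. For a large enough constant integer $T$, this error is at most $\varepsilon\,\mathrm{opt}(G)$.

We then go through the vertices and lower the weights of sets until no vertex is covered more than once. The gain lost is at most the second term of $f$. Finally, we fill up with singletons. All entries are multiples of $1/T^3$. ∎

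### 6.2 Rounding the LP

The roundings of [12] and [18] have expected cost at most $1.485\,\mathrm{obj}(z)$ and $1.3865\,\mathrm{obj}(z)$, respectively. Each returns the better of two clusterings of the following form.

- **Cluster-based.** Repeatedly draw $S$ with probability proportional to $z_S$, and make its unclustered vertices a cluster.
- **Pivot-based.** Repeatedly pick a uniformly random unclustered vertex $u$, and draw $S\ni u$ with probability $z_S$. Each other unclustered vertex $v$ joins $u$ with a probability determined by $x_{uv}$, by whether $uv\in E$, and by whether $v\in S$. A non-neighbor with $x_{uv}=1$ never joins.

*Proof of Theorem 2.* We take $z$ from Lemma 16. The first procedure is equivalent to making $\nu z_S$ copies of each set $S$ and processing the $O(n)$ copies in random order. In the second, a pivot need only inspect its neighbors and the vertices that share a support set with it, which takes $O(1)$ time. So bounded-degree graphs have a $1.3865(1+\varepsilon)$-approximate algorithm with linear running time. Theorem 1 extends it to all graphs, after rescaling $\varepsilon$. ∎

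## 7 Dynamic Clustering

In this section we prove Theorem 4. We use the following consequence of Theorems 4 and 8 of [10], combined as in the proof of the main theorem there.

**Theorem 17 ([10]).** *Suppose that an algorithm turns any cluster representation $(\mathcal C,D)$, in $O(t|D|)$ time, into one of cost at most $c\cdot\mathrm{opt}(G)$ with probability at least $1/2$. Then, for every constant $\varepsilon>0$ and every $\eta\in(0,1/2]$, there is a fully dynamic algorithm with worst-case update time $O(t\log(1/\eta))$. Against an adaptive adversary, its cost at any update fixed in advance is at most $(1+\varepsilon)c\cdot\mathrm{opt}(G)$ with probability at least $1-\eta$.*

We also need to run an adjacency-list algorithm on a cluster representation. The first part of the next lemma is a standard kernelization rule; see [13].

**Lemma 18.** *Given $(\mathcal C,D)$, in $O(|D|)$ time we can find a union $V'$ of clusters with $|V'|\le4|D|$, such that some optimal clustering contains every cluster of $\mathcal C$ outside $V'$. In the same time we can set up adjacency-list access to $G[V']$.*

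*Proof.* Let $\partial(C)$ be the number of pairs of $D$ that touch $C$. Let $V'$ be the union of the clusters with $|C|\le2\partial(C)$. Then $|V'|\le4|D|$, and we find $V'$ by scanning $D$.

Let $C$ be any other cluster, and let $\mathcal K$ be a clustering that does not have $C$ as a cluster. Remove the vertices of $C$ from their clusters in $\mathcal K$, and add $C$ as a new cluster. This changes the status of at least $|C|-1\ge2\partial(C)$ pairs, all touching $C$. At most $\partial(C)$ of them become violated, and all the others stop being violated. So the cost does not grow. We can do this for all such clusters in turn.

For $v\in V'$, the neighbors outside $C(v)$ are listed in $D$. We store each cluster in $V'$ as an array. The neighbors inside $C(v)$ then form $O(d_D(v)+1)$ intervals, and one radix sort of $D$ finds these intervals for all $v$. This supports degree queries and listing. For random neighbors we build an alias table [23] over the intervals and the outside neighbors of each vertex. Such a table takes linear time to build and constant time per sample. ∎

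*Proof of Theorem 4.* (a)⇒(b). This is Theorem 1.

(b)⇒(c). We run the algorithm on $G[V']$ and keep the other clusters. By Lemma 18 the result is $(c+\varepsilon)$-approximate. We may assume $\varepsilon\le1$. By Markov's inequality, the cost is at most $(1+\varepsilon)(c+\varepsilon)\,\mathrm{opt}(G)$ with probability at least $\varepsilon/2$. We stop the run after $4/\varepsilon$ times its expected time bound, which leaves a success probability of at least $\varepsilon/4$. The best of $\lceil4/\varepsilon\rceil$ runs then succeeds with probability at least $1/2$.

To compute the violation of a new clustering, we group the vertices of $V'$ by their old and new clusters. We then enumerate the pairs on which the two clusterings differ. If there are more than $2|D|$, the new clustering is worse than $\mathcal C$, so we stop and keep $\mathcal C$. Otherwise a radix sort gives the symmetric difference of these pairs with $D$, which is the new violation. This takes $O(|D|)$ time.

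(c)⇒(d). This is Theorem 17.

(d)⇒(a). We insert the $O(n)$ edges into the empty graph and read off the clustering. We do this $\lceil\log_2(1/\varepsilon)\rceil$ times independently, run Algorithm 1 once, and return the cheapest result. All the dynamic runs fail with probability at most $\varepsilon$. The expected cost is therefore at most $(c+O(\varepsilon))\,\mathrm{opt}(G)$, with an absolute hidden constant. ∎
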